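# Extrapolation Towards 0-Nearest Neighbour under Rough Densities and Its Sharp Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiscale $k$-nearest neighbour (MS-$k$-NN) classifier of Okuno and Shimodaira (2020) uses only labels and distances to the query. Its excess risk has the rate $n^{-(1+\alpha)\beta/(2\beta+d)}$ when the distance is Euclidean and both the label probability and the feature density are $\beta$-Hölder. In this paper, we determine how much smoothness of the density is needed. We propose *sequential MS-$k$-NN*, which repeats the extrapolation at increasing radii, and we bound its excess risk for every norm and every Hölder exponent $s>0$ of the density. It keeps the above rate, with no logarithmic factor, whenever $s$ exceeds an explicit threshold that can be far smaller than $\beta$. For smooth norms and the usual range of margin exponents, we also prove that no distance-based classifier has a better exponent, for any $s$. The threshold is therefore sharp.

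## 1 Introduction

Nearest neighbour classifiers need only the training labels and the distances from the query to the training points. We call any classifier of this kind *radial*. Its accuracy depends on the dimension $d$, the margin exponent $\alpha$ and the Hölder exponent $\beta$ of the label probability. The benchmark for the excess risk is

$$n^{-\kappa_*},\qquad \kappa_*:=\frac{(1+\alpha)\beta}{2\beta+d}.$$

Audibert and Tsybakov (2007) attain this rate by local polynomial (LP) regression, which uses the coordinates of the data. Radial classifiers can attain it too. Samworth (2012) does so with negative weights, for $\alpha=1$ and even $\beta$. Okuno and Shimodaira (2020) do so for general $\alpha,\beta$ by extrapolating $k$-NN estimators to $k=0$. Unlike the LP result, both results require the feature density to have Hölder exponent $s=\beta$.

**Table 1: Convergence rates.** The exponent $\kappa$ and the threshold $s_*$ are defined in (3) and (4).

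| Classifier | Input | Density smoothness | Rate |
|---|---|---|---|
| Local polynomial | coordinates | none | $n^{-\kappa_*}$ |
| Weighted $k$-NN ($\alpha=1$, $\beta$ even) | distances | $s=\beta$ | $n^{-\kappa_*}$ |
| MS-$k$-NN | Euclidean distances | $s=\beta$ | $n^{-\kappa_*}$ |
| **Sequential MS-$k$-NN** | distances in any norm | $s>s_*$ | $n^{-\kappa_*}$ |
| **Sequential MS-$k$-NN** | distances in any norm | any $s>0$ | $n^{-\kappa}$, up to logarithms |
| **Lower bound, all radial classifiers** | distances in a smooth norm | any $s>0$ | $n^{-\kappa}$ |

**Current issue:** Okuno and Shimodaira (2020, Section 6) ask whether the Hölder condition on the density and the restriction to the Euclidean distance can be relaxed. The later local radial regression of Cao et al. (2021) retains both.

**Contribution of this paper:** We answer both questions.

1. We prove a convergence rate for every norm and every $s>0$ (Theorem 2). The benchmark is attained for $s\ge\beta-1$, and much less can suffice when $\alpha<1$. For example, $s>2$ suffices when $\alpha=0$ and $\beta=d=10$.
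2. We prove a lower bound with the same exponent for all radial classifiers, linear or not, when $\alpha=1$, or $\alpha<1$ and $\alpha\beta\le d$ (Theorem 3). Below the threshold, distances are polynomially less informative than coordinates.
3. At a logarithmic cost, the classifier needs no knowledge of $\alpha$ or $s$, and only an upper bound on $\beta$.

Supplement A discusses related works and the origins of the tools we use.

## 2 Preliminaries

### 2.1 Problem setting

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Write $\mu$ for the density of $X$, and put

$$\eta(x):=\mathbb E(Y\mid X=x),\qquad f:=2\eta-1,\qquad g_*:=\mathbf 1(f\ge0).$$

Fix a compact query region $\mathcal R$ with non-empty interior, and a bounded open set $\mathcal U\supset\mathcal R$. As in Samworth (2012), the excess risk of a classifier $\hat g$ is measured on $\mathcal R$:

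$$\mathcal E(\hat g):=\int_{\mathcal R}|f(x)|\,\mathbb P\big(\hat g(x)\ne g_*(x)\big)\,\mu(x)\,dx .$$

Okuno and Shimodaira state their rate for the whole support. Their proof, however, integrates Taylor polynomials over complete balls, so it too concerns interior queries. Supplement E shows that MS-$k$-NN needs some restriction at the boundary, and gives a condition under which our bound holds for the whole support.

### 2.2 Notation

Distances are measured in an arbitrary norm $\|\cdot\|$, with closed balls $B(x,r)$. The Euclidean norm is $|\cdot|$. We write $[q]:=\{1,\dots,q\}$, and $\lfloor\beta\rfloor$ is the largest integer *strictly* smaller than $\beta$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, the query or the distribution in the class below. We take $n$ sufficiently large throughout.

### 2.3 Conditions

**Definition 1 (Hölder class).** $\mathcal H(\beta,L)$ consists of the functions on $\mathcal U$ whose partial derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.

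**Definition 2 (Distribution class).** For $\alpha\ge0$ and $\beta,s,L>0$, let $\mathcal P$ be the set of distributions such that

- (A-1) $f\in\mathcal H(\beta,L)$,
- (A-2) $\mu\in\mathcal H(s,L)$ and $\mu\ge1/L$ on $\mathcal U$,
- (A-3) $\mathbb P(X\in\mathcal U,\ |f(X)|\le t)\le Lt^\alpha$ for all $t>0$.

**Definition 3 (Radial classifier).** A classifier $\hat g$ is *radial* if $\hat g(x)$ is a measurable function of $x$ and $(\|X_i-x\|,Y_i)_{i=1}^n$.

## 3 MS-$k$-NN classifier and convergence rates

### 3.1 MS-$k$-NN classifier

Fix integers $C\ge0$ and $V\ge C+1$, and numbers $1=\ell_1<\dots<\ell_V$. Let $\varphi(x,r)$ be the average of $2Y_i-1$ over the sample points in $B(x,r)$, and let it be zero if there are none. This is a centred $k$-NN estimator, with $k$ equal to the number of points in the ball.

Regress $\varphi(x,r)$ on $1,r^2,\dots,r^{2C}$ by least squares, at the radii $r=\ell_vh$, $v\in[V]$. The intercept is the MS-$k$-NN estimator

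$$\hat f_h(x)=\sum_{v=1}^Vz_v\,\varphi(x,\ell_vh),\qquad \sum_vz_v=1,\qquad \sum_vz_v\ell_v^{2c}=0\quad(c\in[C]).\tag{1}$$

The design matrix is a Vandermonde matrix of full rank, and the coefficients $z_v$ do not depend on $h$. We index the estimator by the radius $h$, whereas the original version takes $h$ to be the distance to the $k_1$-th neighbour.

### 3.2 Convergence rate and asymptotic bias

Theorem 2 of Okuno and Shimodaira (2020) gives the rate $O(n^{-\kappa_*})$ for the Euclidean norm and $k_1\asymp n^{2\beta/(2\beta+d)}$. Besides the margin condition, it assumes that $\mu$ is bounded below and that $\mu$ and $\eta\mu$ are $\beta$-Hölder. In the interior of the support, these assumptions imply (A-1) and (A-2) with $s=\beta$.

Our starting point is a bias bound that separates the roles of $f$ and $\mu$. Define

$$F(x,r):=\mathbb E\big(f(X)\mid X\in B(x,r)\big),\qquad F_h(x):=\sum_vz_vF(x,\ell_vh),$$

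and, for $1\le j\le\lfloor\beta\rfloor$,

$$D_j(x):=L^{-1}\max_{|\boldsymbol i|=j}|\partial^{\boldsymbol i}f(x)|\in[0,1].$$

**Theorem 1.** Assume (A-1), (A-2) and $2C+2\ge\beta$. For all $x\in\mathcal R$ and all sufficiently small $h$,

$$|F_h(x)-f(x)|\lesssim h^\beta+\sum_{j=1}^{\lfloor\beta\rfloor}D_j(x)\,h^{j+s}.$$

The proof is in Supplement B. The point is that the roughness of $\mu$ enters only through products with derivatives of $f$.

## 4 Proposed sequential MS-$k$-NN

### 4.1 Sequential MS-$k$-NN

**Underlying idea:** By Theorem 1, a rough density is harmful only where some derivative of $f$ is large. In such places $f$ cannot stay near zero, so few queries are difficult and a small radius suffices. Where $f$ is flat, a large radius is safe. Distances do not reveal the derivatives, so we enlarge the radius until the extrapolated vote becomes significant.

**Definition of sequential MS-$k$-NN:** Given $h_0\in(0,1]$, let $h_m:=2^{-m}h_0$ and $\sigma_m:=(nh_m^d)^{-1/2}$. Define

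$$\hat m(x):=\max\{m\ge0:\ |\hat f_{h_m}(x)|\ge m\sigma_m\},\qquad \hat g^{\rm seq}(x):=\mathbf 1\big(\hat f_{h_{\hat m(x)}}(x)\ge0\big).\tag{2}$$

Since $|\hat f_h|\le\sum_v|z_v|$, only $O(\log n)$ radii need to be inspected. The classifier is radial.

### 4.2 Convergence rate for sequential MS-$k$-NN classifier

Let $J$ be the smallest positive integer with $J\alpha\ge1$, and let $J=\infty$ if $\alpha=0$. Put

$$\bar\beta:=\min\{\beta,J\},\qquad q:=\lfloor\bar\beta\rfloor,\qquad \gamma:=\min\{\beta,J+s\}.$$

Thus $[q]$ consists of the positive integers $j$ with $j<\beta$ and $j\alpha<1$. Define

$$\kappa_0:=\frac{(1+\alpha)\gamma}{2\gamma+d},\qquad \kappa_j:=\frac{(1+1/j)(j+s)}{2(j+s)+d}\quad(j\in[q]),\qquad \kappa:=\min_{0\le j\le q}\kappa_j .\tag{3}$$

**Theorem 2 (Convergence rate for sequential MS-$k$-NN).** Let the norm be arbitrary, and let $\alpha\ge0$, $\beta,s>0$ and $2C+2\ge\beta$. Put $h_*:=n^{-1/(2\gamma+d)}$. For every $h_0\in[h_*,1]$,

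$$\sup_{\mathcal P}\mathcal E(\hat g^{\rm seq})\lesssim\Big(1+\log\frac{h_0}{h_*}\Big)^{1+\alpha}n^{-\kappa_0}+(\log n)^4\sum_{j\in[q]}n^{-\kappa_j}.$$

*Sketch of Proof:* A query is classified reliably if the bias is below $|f(x)|/2$ at the first radius where $|f(x)|$ exceeds the threshold in (2). At the remaining queries, either $|f|$ is tiny or some $D_j$ is large relative to $|f|$. We bound the measure of the latter set by combining (A-3) with sublevel set estimates. See Supplement C. ∎

The choice $h_0=h_*$ removes the first logarithmic factor. The choice $h_0=1$ gives $n^{-\kappa}$ up to logarithms, simultaneously for all $\alpha$, $s$ and $\beta\le2C+2$.

### 4.3 Optimality among radial classifiers

**Theorem 3 (Lower bound).** Let the norm be $C^\infty$ away from the origin, as the Euclidean norm is. Assume that either $\alpha=1$, or $\alpha<1$ and $\alpha\beta\le d$. For every $s>0$ and sufficiently large $L$,

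$$\inf_{\hat g\ \text{radial}}\ \sup_{\mathcal P}\ \mathcal E(\hat g)\gtrsim n^{-\kappa}.$$

*Sketch of Proof:* The exponent $\kappa_j$ comes from $f(y)=y_1^j\pm t$. On a sphere of radius $\rho$ around the query, a shift of $f$ by $t$ can be hidden by moving a fraction $t\rho^{-j}$ of the mass along the sphere. This is compatible with (A-2) for $\rho\ge h:=t^{1/(j+s)}$. Only about $nh^d$ observations then remain informative. A random density makes this cancellation available at all the relevant queries. See Supplement D. ∎

Define

$$s_*:=\max\Big\{0,\ \beta-J,\ \max_{j\in[q]}\Big(\frac{\kappa_*d}{1+1/j-2\kappa_*}-j\Big)\Big\}.\tag{4}$$

The denominators are positive because $2\kappa_*<1+\alpha<1+1/j$.

**Corollary 1.** Let $h_0=h_*$ and $2C+2\ge\beta$.

1. If $s>s_*$ or $s\ge\beta-1$, then $\sup_{\mathcal P}\mathcal E(\hat g^{\rm seq})=O(n^{-(1+\alpha)\beta/(2\beta+d)})$ for every norm.
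2. Under the assumptions of Theorem 3, if $s<s_*$, then every radial classifier is slower than this by a power of $n$.
3. Under the assumptions of Theorem 3, if $\kappa_0<\kappa_j$ for all $j\in[q]$, then the minimax risk of radial classifiers is $\asymp n^{-\kappa_0}$. For $\alpha=1$ it is therefore $\asymp n^{-2\gamma/(2\gamma+d)}$ with $\gamma=\min\{\beta,s+1\}$.

*Proof.* We have $\kappa_0\le\kappa_*$, with equality exactly when $s\ge\beta-J$. The difference $\kappa_j-\kappa_*$ has the sign of $(j+s)(1+1/j-2\kappa_*)-\kappa_*d$. It is positive when $j+s\ge\beta$, because $1/j>\alpha$. Now apply Theorems 2 and 3, noting that $q=0$ when $\alpha=1$. ∎

## 5 Numerical examples

Table 2 evaluates (4). Every row is covered by Theorem 3.

**Table 2: Density smoothness needed for the rate $n^{-\kappa_*}$.**

| $\alpha$ | $\beta$ | $d$ | Previous assumption | Sharp threshold $s_*$ |
|---|---|---|---|---|
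| $1$ | $>1$ | any | $\beta$ | $\beta-1$ |
| $1/2$ | $4$ | $4$ | $4$ | $2$ |
| $0$ | $10$ | $10$ | $10$ | $2$ |
| $0$ | any | $1,2$ | $\beta$ | $0$ |

In the third row, the maximum in (4) is attained at $j=2$ and $j=3$. The hardest decision boundaries there are those where $f$ vanishes to second or third order.

## 6 Conclusion and future works

We extended the convergence theorem for MS-$k$-NN to arbitrary norms and arbitrary Hölder densities. In the range of Theorem 3, the resulting exponent is the best that distances allow. When the minimum in (3) is attained at some $j\ge1$, our upper and lower bounds differ by $(\log n)^4$, and we do not know the correct power. We also leave open the lower bound for non-smooth norms and the remaining $(\alpha,\beta)$, and the radial minimax rate when the decision boundary meets the boundary of the support.

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
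- Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. *NeurIPS*.
- Cao, R., Okuno, A., Nakagawa, K. and Shimodaira, H. (2021). Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Cattaneo, M. D., Titiunik, R. and Yu, R. (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. arXiv:2510.26051.
- Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2022). Optimal nonparametric inference with two-scale distributional nearest neighbors. arXiv:1808.08469v4.
- Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* 87.
- Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.
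- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
- Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*.
- Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

---

# Supplementary Material

## A Related works

Cao et al. (2021) prove the optimal pointwise regression rate for a radial estimator when $\mu$ and $\eta\mu$ are $\beta$-Hölder. Demirkaya et al. (2022) cancel the leading bias of bagged nearest neighbours under fourth-order smoothness. The closest lower bound that we know is Theorem 6 of Cattaneo et al. (2025). It limits distance-based regression estimators to the uniform rate $n^{-1/4}$ along a rectifiable boundary curve in the plane. The obstruction there is the shape of the boundary. Theorem 3 concerns interior queries, an integrated risk and the smoothness of the density.

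Several of our tools are borrowed.

- The extrapolation (1) is due to Okuno and Shimodaira (2020).
- Growing a neighbourhood until its vote is significant is the rule of Balsubramani et al. (2019). We apply it to extrapolated votes, with thresholds that vanish at the largest radius.
- Theorem 1 is a higher-order form of the familiar design bias of local averages (Fan, 1992).
- The local scale in Lemma 2 is in the style of Fefferman and Phong (1978).
- The integration by parts in Lemma 5 is the one behind the van Trees inequality (Gill and Levit, 1995).
- Lemma 6 adapts the hypercube argument of Audibert and Tsybakov (2007) to a uniform density.

## B Proof of Theorem 1

Let $B_1:=B(0,1)$. Let $f_j$ be the homogeneous part of degree $j$ of the Taylor polynomial of $f(x+\cdot)$, so that $\sup_{B_1}|f_j|\lesssim D_j(x)$. Let $\mathcal T$ be the Taylor polynomial of $\mu(x+\cdot)$ of degree $\lfloor s\rfloor$. Choose a constant $r_0>0$ such that $B(x,r_0)\subset\mathcal U$ and $\mathcal T\ge1/(2L)$ on $B(0,r_0)$, for all $x\in\mathcal R$.

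For $0<r\le r_0$,

$$F(x,r)-f(x)=\sum_{j=1}^{\lfloor\beta\rfloor}\frac{\int_{B_1}f_j(ru)\mu(x+ru)\,du}{\int_{B_1}\mu(x+ru)\,du}+O(r^\beta).$$

Since $\mu(x+ru)=\mathcal T(ru)+O(r^s)$, the $j$-th ratio equals $R_j(r)+O(D_j(x)r^{j+s})$, where

$$R_j(r):=\frac{\int_{B_1}f_j(ru)\mathcal T(ru)\,du}{\int_{B_1}\mathcal T(ru)\,du}.$$

This is a rational function with bounded coefficients, and its denominator is bounded below on $[-r_0,r_0]$. It vanishes at $0$, and it is even because $B_1=-B_1$. Hence

$$R_j(r)=\sum_{c=1}^Cb_{j,c}(x)r^{2c}+O(r^{2C+2}).$$

The weights in (1) annihilate the sum over $c$, and $2C+2\ge\beta$. ∎

## C Proof of Theorem 2

### C.1 Definitions of symbols

Let $m_*$ be the least $m\ge0$ with $h_m\le h_*$. Then

$$m_*\le1+\log_2(h_0/h_*),\qquad \sigma_{m_*}^{1+\alpha}\asymp n^{-\kappa_0},\qquad h_m^\gamma\le\sigma_m\quad(m\ge m_*).$$

If $q<j<\beta$, then $j\ge J$ and so $j+s\ge\gamma$. Theorem 1 therefore gives a constant $K_1\ge1$ such that, for $m\ge m_*$,

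$$|F_{h_m}(x)-f(x)|\le b_m(x):=K_1\Big(h_m^\gamma+\sum_{j\in[q]}D_j(x)h_m^{j+s}\Big).$$

The bound $b_m(x)$ decreases in $m$. Put

$$\Delta(x):=|f(x)|,\qquad t_m:=4(q+1)K_1(m+1)\sigma_m.$$

The sequence $t_m$ increases to infinity, and $t_{m+1}\lesssim t_m$.

If $\Delta(x)>t_{m_*}$, let $m(x)\ge m_*$ be the index with $t_{m(x)}<\Delta(x)\le t_{m(x)+1}$. We call such a query *good* if $b_{m(x)}(x)\le\Delta(x)/2$, and *bad* otherwise.

### C.2 Main body of the proof

We use Lemmas 1 and 2 of Section C.3.

**(i) Queries with $\Delta\le t_{m_*}$.** By (A-3), they contribute at most $Lt_{m_*}^{1+\alpha}$. This is of the order of the first term in the theorem.

**(ii) Good queries.** Let $m=m(x)$ and suppose that $f(x)>0$; the other sign is symmetric. Then $F_{h_i}(x)\ge\Delta/2$ for all $i\ge m$.

If $\hat f_{h_m}(x)>\Delta/4$, then $\hat m(x)\ge m$, because $\Delta/4>m\sigma_m$. In that case an error requires $\hat f_{h_i}(x)\le-i\sigma_i$ for some $i>m$. By Lemma 1, with constants $c,c'>0$,

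$$\mathbb P\big(\hat g^{\rm seq}(x)\ne g_*(x)\big)\lesssim e^{-c\Delta^2/(16\sigma_m^2)}+\sum_{i>m}e^{-c(i+\Delta/(2\sigma_i))^2}\lesssim\sum_{i\ge m_*}e^{-c'i^2-c'\Delta^2/\sigma_i^2}.$$

The last step uses $\Delta/\sigma_m\ge m$.

Splitting $\mathcal R$ into the sets $\{k\sigma\le\Delta<(k+1)\sigma\}$, $k\ge0$, and using (A-3), we get $\int_{\mathcal R}\Delta e^{-c'\Delta^2/\sigma^2}\mu\lesssim\sigma^{1+\alpha}$ for every $\sigma>0$. The good queries thus contribute at most a constant times

$$\sum_{i\ge m_*}e^{-c'i^2}\sigma_i^{1+\alpha}\lesssim\sigma_{m_*}^{1+\alpha}\asymp n^{-\kappa_0}.$$

**(iii) Bad queries.** Since $K_1h_m^\gamma\le t_m/4$, there are none if $q=0$. Let $q\ge1$. A bad query with $m(x)=m$ satisfies

$$\max_{j\in[q]}D_j(x)h_m^{j+s}\ge t:=\frac{t_m}{4qK_1},\qquad \Delta(x)\lesssim t.$$

Moreover $t\ge\sigma_m\ge h_m^\gamma\ge h_m^{\bar\beta+s}$, so Lemma 2 applies.

As $\Delta\le1$, only indices with $\sigma_m<1$ occur. There are $O(\log n)$ of them, and they satisfy $\log(1/h_m)\lesssim\log n$ and $t^2h_m^d\lesssim(\log n)^2/n$. Since $\kappa'\le\kappa_1<1$ in Lemma 2, the bad queries contribute $O((\log n)^4n^{-\kappa'})$.

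Finally, $q\alpha<1$ and $\gamma\le\bar\beta+s$ give

$$\bar\kappa>\frac{(1+\alpha)(\bar\beta+s)}{2(\bar\beta+s)+d}\ge\kappa_0.$$

Hence $(\log n)^4n^{-\bar\kappa}\lesssim n^{-\kappa_0}$. Adding (i)–(iii) proves the theorem. ∎

### C.3 Lemmas

**Lemma 1.** There is $c>0$ such that, for $x\in\mathcal R$, small $h$ and all $u>0$,

$$\mathbb P\big(|\hat f_h(x)-F_h(x)|\ge u\big)\le2Ve^{-cnh^du^2}.$$

*Proof.* The number $k$ of sample points in $B(x,r)$ is binomial, with success probability $p\gtrsim r^d$. Given $k$, Hoeffding's inequality bounds the probability that $|\varphi(x,r)-F(x,r)|\ge u$ by $2e^{-ku^2/2}$. For $u\le2$,

$$\mathbb Ee^{-ku^2/2}\le\exp\{-np(1-e^{-u^2/2})\}\le e^{-npu^2/5}.$$

For $u>2$ the event is empty. Apply this at the radii $\ell_vh$, with $u/\sum_v|z_v|$ in place of $u$. ∎

**Lemma 2.** Let $q\ge1$, and put

$$\bar\kappa:=\frac{(1+\alpha)\bar\beta+(1+1/q)s}{2(\bar\beta+s)+d},\qquad \kappa':=\min\{\kappa_1,\dots,\kappa_q,\bar\kappa\}.$$

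Fix $K>0$. For $h\le1/2$ and $t\ge h^{\bar\beta+s}$, the set

$$E:=\Big\{x\in\mathcal R:\ |f(x)|\le Kt,\ \max_{j\in[q]}D_j(x)h^{j+s}\ge t\Big\}$$

satisfies $t\,\mathbb P(X\in E)\lesssim\log(1/h)\,(t^2h^d)^{\kappa'}$.

*Proof.* We use two facts.

- **(F1)** If $\phi$ is $C^i$ on an interval, $i\ge1$, and $|\phi^{(i)}|\ge g$ there, then $\{|\phi|\le t\}$ has length at most $c_i(t/g)^{1/i}$. This is the van der Corput sublevel estimate; see Carbery et al. (1999).
- **(F2)** There are a finite set $\mathcal D$ of unit vectors and $c>0$ with the following property. For any non-zero homogeneous polynomials $P_1,P_2$ of degrees at most $q$, some $e\in\mathcal D$ satisfies $|P_a(e)|\ge c\max_{|u|=1}|P_a(u)|$ for both $a=1,2$. Indeed, $P_1P_2$ is non-zero at some unit vector, this is an open condition on $(P_1,P_2)$, and the normalised pairs form a compact set.

**(a) A local scale.** For $x\in E$, let $j(x)$ be the smallest maximiser of $D_j(x)h^j$ over $[q]$, and let

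$$r(x):=\max_{i\in[q]}D_i(x)^{1/(\bar\beta-i)}\le1.$$

With $j=j(x)$, we have $r(x)^{\bar\beta-j}h^{j+s}\ge t\ge h^{\bar\beta+s}$. Hence $r(x)\ge h$.

The maximum defining $r(x)$ is attained at some $i\ge j$. To see this, note that $D_i\,r(x)^i\le r(x)^{\bar\beta}$ for all $i$, with equality exactly at the maximisers. For $i<j$ we have $D_i\,r(x)^i\le D_jh^{j-i}r(x)^i\le D_j\,r(x)^j$.

Partition $E$ into the $O(\log(1/h))$ sets

$$E_{j,r}:=\{x\in E:\ j(x)=j,\ r/2<r(x)\le r\},\qquad r\in\{1,\tfrac12,\tfrac14,\dots\}.$$

If $E_{j,r}$ is non-empty, then

$$h\le r\le1,\qquad t\le r^{\bar\beta-j}h^{j+s}\le r^{\bar\beta}.\tag{5}$$

**(b) Covering.** Let $\delta>0$ be a small constant. Take a maximal $\delta r$-separated subset of $E_{j,r}$. The balls of radius $\delta r$ around its points cover $E_{j,r}$, lie in $\mathcal U$ and have bounded overlap.

Let $B$ be one of these balls, with centre $x_0$. All derivatives of $f$ of order $i\in\{0,\dots,q\}$ are $O(r^{\bar\beta-i})$ at $x_0$. Those of order $q$ are $(\bar\beta-q)$-Hölder on $B$. Taylor's formula gives $|f|\lesssim r^{\bar\beta}$ on $B$. By (A-2) and (A-3), the number of balls is therefore $O(r^{\alpha\bar\beta-d})$.

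Taylor's formula also shows that the derivatives of order $i\in[q]$ vary by $O(\delta^{\bar\beta-q}r^{\bar\beta-i})$ on $B$.

**(c) The volume in one ball.** By (a), there is $i\in\{j,\dots,q\}$ with $D_i(x_0)\gtrsim r^{\bar\beta-i}$. Put $g:=th^{-j-s}$. Each $y\in E_{j,r}\cap B$ has $D_j(y)\ge g$.

Apply (F2) to the polynomials $e\mapsto\partial_e^if(x_0)$ and $e\mapsto\partial_e^jf(y)$. If $\delta$ is small enough, we obtain $e\in\mathcal D$ such that, for a constant $c>0$,

$$|\partial_e^if|\ge cr^{\bar\beta-i}\ \text{ throughout }B,\qquad |\partial_e^jf(y)|\ge cg.$$

Fix a direction $e$ with the first property, and let $\phi$ be the restriction of $f$ to a chord of $B$ parallel to $e$. We bound the length of $\{|\phi|\le Kt,\ |\phi^{(j)}|\ge cg\}$ in two ways.

First, (F1) at order $i$ and (5) bound it by a constant times $r(t/r^{\bar\beta})^{1/i}\le r(t/r^{\bar\beta})^{1/q}$.

Second, $\{|\phi^{(j)}|\ge cg\}$ is a union of at most $2q+1$ intervals. For $i>j$ this follows from Rolle's theorem, since $\phi^{(i)}$ has no zero. For $i=j$ the set is the whole chord, by (5). Applying (F1) at order $j$ on each interval gives the bound $O((t/g)^{1/j})=O(h^{1+s/j})$.

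Integrate over the chords, and sum over $\mathcal D$ and over the balls. This gives

$$\mathbb P(X\in E_{j,r})\lesssim r^{\alpha\bar\beta}\min\big\{h^{1+s/j}/r,\ (t/r^{\bar\beta})^{1/q}\big\}.\tag{6}$$

**(d) Comparing exponents.** Write $t=h^{b+s}$ and $r=h^u$. By (5) and the hypothesis on $t$, we have $0\le u\le1$ and $j+u(\bar\beta-j)\le b\le\bar\beta$. The right side of (6) is $h^{\max\{e_1,e_2\}}$, where

$$e_1:=1+\frac sj+(\alpha\bar\beta-1)u,\qquad e_2:=\alpha\bar\beta u+\frac{b+s-\bar\beta u}{q}.$$

It suffices to show that

$$\Lambda(b):=\kappa'\{2(b+s)+d\}-(b+s)\le\max\{e_1,e_2\}.$$

The function $\Lambda$ is affine. By the definition of $\kappa'$,

$$\Lambda(i)\le1+s/i\quad(i\in[q]),\qquad \Lambda(\bar\beta)\le\alpha\bar\beta+s/q.$$

There are three cases.

- Suppose $\alpha\bar\beta\le1$. Put $w:=(b-j)/(\bar\beta-j)\in[u,1]$. Interpolation between $j$ and $\bar\beta$ gives $\Lambda(b)\le1+s/j+(\alpha\bar\beta-1)w\le e_1$.
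- Suppose $\alpha\bar\beta>1$ and $b\le q$. Interpolation between $j$ and $q$ gives $\Lambda(b)\le1+s/j\le e_1$.
- Suppose $\alpha\bar\beta>1$ and $b>q$. Put $w:=(b-q)/(\bar\beta-q)$. Then $\Lambda(b)\le1+s/q+(\alpha\bar\beta-1)w$. If $u\ge w$, this bound is at most $e_1$. If $u<w$, it is at most $e_2$, because it equals the value of $e_2$ at $u=w$, and $e_2$ decreases in $u$ since $q\alpha<1$. ∎

## D Proof of Theorem 3

### D.1 Definitions of symbols

Translation and dilation of the features preserve radial classifiers and change only the required size of $L$. We may therefore assume, with constants $c_0>0$ and $r_1\le1/5$, that

$$\{|y|\le c_0\}\subset\mathcal R\subset\mathcal U\subset B(0,r_1),\qquad B(0,5r_1)\subset\mathcal X:=[-\tfrac12,\tfrac12]^d.$$

All densities below are supported on $\mathcal X$. Fix smooth $[0,1]$-valued functions $\zeta$ and $\chi$ such that

- $\zeta=1$ on $B(0,r_1)$ and $\zeta=0$ outside $B(0,2r_1)$,
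- $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

In any dimension, put $G_{\tau,R}(y):=|y|^\tau\chi(|y|/R)$. Its derivatives of order $i$ are $O(|y|^{\tau-i})$, uniformly in $R$. For $\tau\ge\beta$ it is thus $\beta$-Hölder on bounded sets, uniformly in $R$.

Fix $j\ge1$ in one of the following cases.

- **Case I:** $j\alpha\le1$, and either $d\ge2$ or $j=1$.
- **Case II:** $1/j<\alpha<1$, $j<\beta$, $\alpha\beta\le d$ and $d\ge2$.

For a constant $\varepsilon\in(0,1]$ to be chosen later, let

$$h:=n^{-1/(2(j+s)+d)},\qquad t:=\varepsilon h^{j+s},\qquad\text{so that}\quad nt^2h^d=\varepsilon^2.$$

The implied constants in Lemmas 3–5 do not depend on $\varepsilon$.

**Label probabilities.** Write $y=(y_1,\tilde y)$. In Case I, put $G:=0$ and $R:=c_0$. In Case II, put

$$\tau:=\frac{d-1}{\alpha-1/j},\qquad R:=t^{1/\tau},\qquad G:=G_{\tau,R}\ \text{ on }\mathbb R^{d-1}.$$

Here $\tau\ge\beta>j$, because $\beta(\alpha-1/j)\le d-1$. With a small constant $\varepsilon_0>0$, define

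$$f_\theta(y):=y_1^j+\varepsilon_0G(\tilde y)+\theta t\zeta(y),\qquad\theta\in[-1,1].$$

Then $|f_\theta|\le3/4$ on $\mathcal X$. The set

$$S:=\{x:\ |x_1|^j\le t/2,\ |\tilde x|\le R/2\}\subset\mathcal R$$

has volume $\asymp t^{\max\{\alpha,1/j\}}$. On $S$ we have $f_1\ge t/2$ and $f_{-1}\le-t/2$.

**Random density.** Choose $M>s$ with $2sM>2(j+s)+d$, and an integer $N>M+d/2+1$. We use periodised compactly supported wavelets of sufficiently high order (Meyer, 1992, Chapter 3). They give functions $\psi_I$ on $\mathcal X$, with scales $\lambda_I\in\{1,\frac12,\dots\}$, that have the following properties.

- The functions $\lambda_I^{-d/2}\psi_I$ form an orthonormal basis of the mean-zero subspace of $L^2(\mathcal X)$.
- $|\nabla^i\psi_I|\lesssim\lambda_I^{-i}$ for $0\le i\le N$.
- At each scale $\lambda$, the supports have bounded overlap and diameter $O(\lambda)$ on the torus.
- The projection $\Pi_\lambda$ onto scale $\lambda$ satisfies $\|\Pi_\lambda g\|_{L^2}\lesssim\lambda^N\|\nabla^Ng\|_{L^2}$ for periodic $g\in C^N$.

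Put $\lambda_0:=h^{1+s}$ and $A_\lambda:=h^s\min\{1,\lambda/h\}^M$. On $\mathcal X$, define

$$\mu_a:=1+\sum_{\lambda\ge\lambda_0}W_\lambda,\qquad W_\lambda:=A_\lambda\sum_{I:\lambda_I=\lambda}a_I\psi_I.$$

The finitely many coefficients $a_I$ are independent, each with density $\cos^2(\pi a_I/2)$ on $[-1,1]$. We write $w(a)$ for their joint density and $\mathbb E_a$ for the expectation. We also put

$$\Pi:=\sum_{\lambda\ge\lambda_0}\Pi_\lambda,\qquad \|g\|_*^2:=\sum_{\lambda\ge\lambda_0}A_\lambda^{-2}\lambda^{-d}\|\Pi_\lambda g\|_{L^2}^2.$$

If $\Pi g=\sum_Iv_IA_{\lambda_I}\psi_I$, then $\|g\|_*^2=\sum_Iv_I^2$.

**Radial observations.** Fix $x\in S$. Let $du$ denote the cone probability measure on $\{\|u\|=1\}$, and define the spherical mean

$$Tg(\rho):=\int g(x+\rho u)\,du,$$

where $g$ is set to zero outside $\mathcal X$. Then $\int g=c_d\int_0^\infty Tg(\rho)\rho^{d-1}d\rho$, with $c_d:=d\operatorname{vol}B(0,1)$.

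Under $(f_\theta,\mu_a)$, the pair $(\|X-x\|,2Y-1)$ has the density

$$p_{\theta,a}(\rho,\pm1)=\tfrac12T\big[(1\pm f_\theta)\mu_a\big](\rho)$$

with respect to $c_d\rho^{d-1}d\rho$ times counting measure. Let $Q_\theta^x:=\mathbb E_a\,p_{\theta,a}^{\otimes n}$.

### D.2 Main body of the proof

By Lemma 3, $(f_{\pm1},\mu_a)\in\mathcal P$ and $\mu_a\ge1/2$ for every $a$. By Lemma 5, we can fix $\varepsilon$ so that $\|Q_1^x-Q_{-1}^x\|_{L^1}\le1$ for all $x\in S$. A radial classifier then satisfies

$$Q_1^x(\hat g(x)=0)+Q_{-1}^x(\hat g(x)=1)\ge\tfrac12\qquad(x\in S).$$

Averaging the excess risk over $a$ and $\theta=\pm1$ gives

$$\sup_{\mathcal P}\mathcal E(\hat g)\gtrsim t\operatorname{vol}(S)\asymp n^{-(1+\max\{\alpha,1/j\})(j+s)/(2(j+s)+d)}.\tag{7}$$

We now check each exponent in (3).

- If $J+s<\beta$, then $j=J$ falls under Case I or II. Indeed, either $\alpha=J=1$, or $d\ge\alpha\beta>\alpha J\ge1$. So (7) gives $n^{-\kappa_0}$.
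- If $J+s\ge\beta$, then $\kappa_0=\kappa_*$, and Lemma 6 gives $n^{-\kappa_0}$.
- If $j\in[q]$ and $d\ge2$, then Case I of (7) gives $n^{-\kappa_j}$.
- If $j\in[q]$ and $d=1$, then $\alpha<1$ and $\alpha\beta\le1$. Hence $\kappa_j\ge\frac{j+1}{2j+1}>\frac{\beta+1}{2\beta+1}\ge\kappa_0$, and $\kappa_j$ does not affect the minimum. ∎

### D.3 Lemmas

**Lemma 3.** For sufficiently large $L$, $\theta=\pm1$ and every $a$, the distribution $(f_\theta,\mu_a)$ belongs to $\mathcal P$, and $1/2\le\mu_a\le2$ on $\mathcal X$.

*Proof.* Condition (A-1) follows from the bounds on $G_{\tau,R}$.

For (A-2), we have $\int\mu_a=1$ and $\sup_{\mathcal X}|\mu_a-1|\lesssim h^s\log(1/h)$. The $s$-Hölder norm of $\mu_a-1$ is at most a constant times $\sum_\lambda A_\lambda\lambda^{-s}$, which is bounded because $M>s$.

For (A-3), note that $f_\theta=y_1^j+g(\tilde y)$ on $\mathcal U$, where $g:=\varepsilon_0G+\theta t$. For $0<u\le1$,

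$$\operatorname{length}\{y_1:\ |y_1^j+g|\le u\}\lesssim u\,(u+|g|)^{1/j-1}.\tag{8}$$

This is immediate for $|g|\le2u$, and follows from the mean value theorem otherwise. In Case I, the right side is at most $u^{1/j}\le u^\alpha$.

In Case II, we claim that $\operatorname{vol}\{|g|\le v\}\lesssim v^{\alpha-1/j}$ for all $v>0$. If $v\ge t/2$, the set lies in a ball of radius $O(v^{1/\tau})$, which suffices. Let $v<t/2$, and take $\varepsilon_0\le2^{-\tau-1}$. A point of the set must have $\theta=-1$ and $|\tilde y|>2R$. The set is then contained in the shell $\{|\varepsilon_0|\tilde y|^\tau-t|\le v\}$, whose volume is $O(t^{\alpha-1/j}v/t)=O(v^{\alpha-1/j})$. This proves the claim.

Integrating (8) over the dyadic ranges of $u+|g|$ now gives a constant times $\sum_{i\ge0}u(2^iu)^{\alpha-1}$. This is $O(u^\alpha)$, since $\alpha<1$. ∎

The next lemma constructs the change of density that hides a change of $\theta$ at radii above $2h$.

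**Lemma 4.** For $x\in S$ and $\theta\in[-1,1]$, there is a function $\nu$ supported in the interior of $\mathcal X$ and affine in $a$, such that

$$T\nu=0,\qquad T(f_\theta\nu)(\rho)=-t\,\chi(\rho/h)\,T(\zeta\mu_a)(\rho).\tag{9}$$

Uniformly in $x$ and $\theta$, it satisfies

$$(\mathbb E_a\|\nu\|_*^2)^{1/2}\lesssim\varepsilon+o(1),\qquad n\,\mathbb E_a\|\nu-\Pi\nu\|_{L^2}^2=o(1).\tag{10}$$

*Proof.* **(a) Construction.** The function $u_1^j$ is not constant on the unit sphere, since $d\ge2$ or $j=1$. Let $H(u)$ be $u_1^j$ minus its mean, divided by its variance. Then $\int H\,du=0$ and $\int u_1^jH\,du=1$. Put

$$c(\rho):=\int f_\theta(x+\rho u)H(u)\,du.$$

We claim that, for $h\le\rho\le1$ and $0\le i\le N$,

$$c(\rho)\ge\rho^j/2,\qquad |c^{(i)}(\rho)|\lesssim\rho^{j-i}.\tag{11}$$

We consider the three terms of $f_\theta$ in turn.

- Since $|x_1|\le h^{s/j}\rho$, the first term contributes a polynomial equal to $\rho^j(1+o(1))$, with $i$-th derivative $O(\rho^{j-i})$.
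- Since $|\tilde x|\le R/2$, we have $|\tilde x+\rho\tilde u|\asymp\rho|\tilde u|$ whenever $\tilde x+\rho\tilde u$ lies in the support of $G$. The second term thus contributes $O(\varepsilon_0\rho^{\tau-i})$ to $c^{(i)}$, and $\tau>j$.
- The third term contributes $O(t)=O(h^s\rho^j)$ to every $c^{(i)}$.

This proves (11) for small $\varepsilon_0$. Now define

$$\nu(x+\rho u):=-t\,\chi(\rho/h)\,T(\zeta\mu_a)(\rho)\,\frac{H(u)}{c(\rho)}$$

for $h\le\rho\le1$, and $\nu:=0$ elsewhere. Since $T(\zeta\mu_a)(\rho)=0$ for $\rho\ge3r_1$, the function $\nu$ is $C^N$ and is supported in $B(0,4r_1)$. It satisfies (9). In particular $\int\nu=0$.

**(b) Decomposition.** Write $\chi(\rho/h)=\sum_r\chi_r(\rho)$, where $r$ runs over $h,2h,4h,\dots$ and

$$\chi_r(\rho):=\chi(\rho/r)-\chi(\rho/(2r))$$

is supported in $[r,4r]$. Only $r\le1$ matters. Splitting also $\mu_a=1+\sum_\omega W_\omega$, we decompose $\nu$ into $O(\log^2n)$ pieces. We denote them by $\nu_{r,0}$, for the constant $1$, and $\nu_{r,\omega}$, for $W_\omega$.

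Let $\rho\in[r,4r]$ and $\xi:=\min\{r,\omega\}$. For a wavelet of scale $\omega$, let $m_I$ be the measure of the directions $u$ with $x+\rho u\in\operatorname{supp}(\zeta\psi_I)$. Then $\sum_Im_I\lesssim1$ and $\max_Im_I\lesssim(\xi/r)^{d-1}$. The coefficients $a_I$ are independent and centred, so

$$\mathbb E_a|\partial_\rho^iT(\zeta W_\omega)(\rho)|^2\lesssim A_\omega^2\omega^{-2i}\sum_Im_I^2\lesssim A_\xi^2\,\xi^{-2i}(\xi/r)^{d-1}.$$

Here $A_\omega=A_\xi$ because $r\ge h$.

By (11) and the smoothness of the norm, $\chi_r(\rho)H(u)/c(\rho)$ has $i$-th derivatives $O(r^{-j-i})$ as a function of $y=x+\rho u$, for $\rho\le1$. By the Leibniz rule, each piece $g$ satisfies

$$(\mathbb E_a\|\nabla^ig\|_{L^2}^2)^{1/2}\lesssim\Gamma\xi^{-i}\qquad(0\le i\le N),$$

where

$$(\xi,\Gamma)=\begin{cases}\big(r,\ tr^{-j}r^{d/2}\big)&\text{for }g=\nu_{r,0},\\[2pt] \big(\min\{r,\omega\},\ tr^{-j}A_\xi\,(r\xi^{d-1})^{1/2}\big)&\text{for }g=\nu_{r,\omega}.\end{cases}$$

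Consequently,

$$(\mathbb E_a\|\Pi_\lambda g\|_{L^2}^2)^{1/2}\lesssim\Gamma\min\{1,\lambda/\xi\}^N.\tag{12}$$

**(c) Summation.** We have $A_\lambda\ge A_\xi\min\{1,\lambda/\xi\}^M$ and $N>M+d/2$. So (12) yields

$$(\mathbb E_a\|g\|_*^2)^{1/2}\lesssim\Gamma A_\xi^{-1}\xi^{-d/2}.$$

For $\nu_{r,0}$, the right side is $\varepsilon(h/r)^j$, whose sum over $r$ is $O(\varepsilon)$. For $\nu_{r,\omega}$, it is

$$tr^{1/2-j}\xi^{-1/2}\le th^{1/2-j}\lambda_0^{-1/2}\le h^{s/2}.$$

These terms sum to $O(h^{s/2}\log^2n)=o(1)$. This proves the first bound in (10).

Every piece has $\xi\ge\lambda_0$ and $\Gamma\le(\xi/h)^M$. By (12), its components at scales $\lambda<\lambda_0$ have total root mean square norm at most a constant times

$$\Gamma(\lambda_0/\xi)^N\le(\lambda_0/h)^M=h^{sM}.$$

Since $\int\nu=0$, we have $\nu-\Pi\nu=\sum_{\lambda<\lambda_0}\Pi_\lambda\nu$. Hence $\mathbb E_a\|\nu-\Pi\nu\|_{L^2}^2\lesssim h^{2sM}\log^4n$, which is $o(1/n)$ by the choice of $M$. ∎

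**Lemma 5.** Uniformly in $x\in S$, we have $\|Q_1^x-Q_{-1}^x\|_{L^1}\lesssim\varepsilon+o(1)$.

*Proof.* Fix $\theta$ and take $\nu$ from Lemma 4. Write $\Pi\nu=\sum_Iv_I(a)A_{\lambda_I}\psi_I$ and $p=p_{\theta,a}$. Consider the differential operator

$$\mathcal L:=\partial_\theta+\sum_Iv_I\partial_{a_I}.$$

The density $w$ vanishes on the boundary of its cube, so integration by parts gives

$$\partial_\theta Q_\theta^x=\int(\mathcal Lp^{\otimes n})\,w\,da+\int p^{\otimes n}\operatorname{div}(wv)\,da.\tag{13}$$

**(i) The first term.** By (9),

$$2\mathcal Lp(\rho,\pm1)=\pm t\{1-\chi(\rho/h)\}T(\zeta\mu_a)+T\big[(1\pm f_\theta)(\Pi\nu-\nu)\big].$$

We have $p\ge T\mathbf 1_{\mathcal X}/16$, and $(Tg)^2\le T(g^2)\,T\mathbf 1_{\mathcal X}$ by the Cauchy–Schwarz inequality. Therefore

$$\mathcal I(a):=\int\frac{(\mathcal Lp)^2}{p}\lesssim t^2h^d+\|\Pi\nu-\nu\|_{L^2}^2.$$

Since $\int\mathcal Lp=0$, the scores of the $n$ observations are independent and centred. Hence $\|\mathcal Lp^{\otimes n}\|_{L^1}\le(n\mathcal I(a))^{1/2}$. By (10) and $nt^2h^d=\varepsilon^2$, the first term of (13) has $L^1$ norm $O(\varepsilon)+o(1)$.

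**(ii) The second term.** Its $L^1$ norm is at most $\mathbb E_a|\operatorname{div}(wv)/w|$. Since $v$ is affine, we can write $v(a)=v^0+\mathbf Ba$. Let

$$U_I:=\partial_{a_I}\log w=-\pi\tan(\pi a_I/2).$$

Then $\mathbb EU_I=\mathbb Ea_I=0$, $\mathbb E(a_IU_I)=-1$ and $\mathbb EU_I^2=\pi^2$. Also,

$$\frac{\operatorname{div}(wv)}{w}=\sum_Iv_I^0U_I+\sum_I\mathbf B_{II}(1+a_IU_I)+\sum_{I\ne I'}\mathbf B_{II'}a_{I'}U_I.$$

Each of the first two sums has independent centred terms. In the third, two terms are orthogonal unless they have the same unordered pair of indices. The second moment is thus at most a constant times

$$|v^0|^2+\sum_{I,I'}\mathbf B_{II'}^2\asymp\mathbb E_a|v(a)|^2=\mathbb E_a\|\nu\|_*^2.$$

By (10), the second term of (13) also has $L^1$ norm $O(\varepsilon)+o(1)$. Integrating over $\theta\in[-1,1]$ completes the proof. ∎

**Lemma 6.** Under the assumptions of Theorem 3, every classifier satisfies $\sup_{\mathcal P}\mathcal E(\hat g)\gtrsim n^{-\kappa_*}$.

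*Proof.* Here we take $\mu=1$ on $\mathcal X$ and $h:=n^{-1/(2\beta+d)}$. Let $\phi$ be a smooth $[0,2]$-valued function supported in $\{|y|<c_0\}$, with $\phi(0)=2$ and $\nabla\phi\ne0$ on $\{\phi=1\}$. Let $\phi_i$ denote translates of $\phi(\cdot/h)$ with disjoint supports in $\mathcal R$.

Suppose first that $\alpha\le1$ and $\alpha\beta\le d$. Put $R:=c_0h^{\alpha\beta/d}$, and place $\asymp(R/h)^d$ of these bumps in $\{|y|\le R\}$. Define

$$f_\sigma:=\varepsilon_0G_{d/\alpha,R}+h^\beta\Big(1-\sum_i\sigma_i\phi_i\Big),\qquad\sigma_i\in\{0,1\},$$

omitting the first term if $\alpha=0$. Condition (A-1) holds because $d/\alpha\ge\beta$. For $u\le h^\beta/2$, the set $\{|f_\sigma|\le u\}$ has volume $O(R^du/h^\beta)=O(u^\alpha)$. For larger $u$ and $\alpha>0$, it lies in a ball of radius $O(u^{\alpha/d})$. So (A-3) holds. Changing $\sigma_i$ reverses the Bayes label on $S_i:=\{\phi_i\ge3/2\}$.

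Suppose next that $\alpha=1$ and $\beta>1$. Centre $\asymp h^{1-d}$ bumps on $\{y_1=0\}$, and define

$$f_\sigma:=y_1+h^\beta\sum_i\sigma_i\phi_i,\qquad\sigma_i\in\{-1,1\}.$$

Then (A-1) holds, and (A-3) follows from $\partial_1f_\sigma\ge1/2$. Changing $\sigma_i$ reverses the Bayes label on $S_i:=\{|y_1|\le h^\beta/2,\ \phi_i\ge1\}$.

In both constructions, $|f_\sigma|\ge h^\beta/2$ on each $S_i$, and $\sum_i\operatorname{vol}(S_i)\asymp h^{\alpha\beta}$. Two samples whose parameters differ in one $\sigma_i$ have Kullback–Leibler divergence $\mathrm{KL}\lesssim nh^{2\beta+d}=1$. The two error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2). Averaging over $\sigma$ gives an excess risk of order at least $h^{(1+\alpha)\beta}=n^{-\kappa_*}$. ∎

## E A note on the boundary of the support

**The whole support.** Suppose, in addition, that

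- $f$ has a fixed modulus of continuity on the support of $X$,
- $\mathbb P(X\in B(x,r))\gtrsim r^d$ for all $x$ in the support and small $r$,
- $|f|\ge t_0$ on the support outside $\mathcal R$, for a constant $t_0>0$.

Then Theorem 2 holds for the excess risk over the whole support. Indeed, Lemma 1 applies to the queries outside $\mathcal R$. Since $\sum_vz_v=1$, their bias at radii $h\le h_*$ is $o(1)$, and hence below $|f(x)|/2$. The margin condition extends to the whole support with a larger constant. Steps (i) and (ii) of Section C.2 therefore cover these queries.

**Why a restriction is needed.** Let $X$ be uniform on $[0,1]^2$, let the norm be Euclidean, and let $f(y)=(y_1+y_2-1/2)/2$. Then $\alpha=1$ and $\beta$ is arbitrary. Near $(1/2,0)$, the balls are truncated by the lower edge, and

$$F(x,r)-f(x)=r\,\Phi(x_2/r).$$

Here $\Phi$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$.

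Let $v$ be the largest index with $z_v\ne0$, and put $\ell_0:=0$. When $x_2/h$ lies in a fixed compact subinterval of $(\ell_{v-1},\ell_v)$, only this index contributes to the bias, so $|F_h-f|\asymp h$. Hence $F_h$ and $f$ have opposite signs, and both have magnitude $\gtrsim h$, on a set of area $\asymp h^2$.

Take $h=n^{-1/(2\beta+2)}$ with $\beta>3/2$. The bound of Lemma 1 still holds on the square, so the classifier $\mathbf 1(\hat f_h\ge0)$ errs on that set with probability tending to one. Its excess risk over the square is thus $\gtrsim h^3$, which is of larger order than $h^{2\beta}=n^{-\kappa_*}$.
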